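# Minimax Rates for Kullback–Leibler Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly $k$ centers for distributions on $d$ symbols can be learned under the Kullback–Leibler (KL) divergence when the data may lie anywhere in the simplex. For large $d$, all $2\le k\le\exp(d^{0.99})$ and all $n$, the minimax excess risk from $n$ samples and the minimax per-round regret over $n$ adversarial rounds both have order $\min\{\log d,\log(1+\sqrt{kd/n})\}$. Thus the sample complexity is $\Theta(kd/\epsilon^2)$ and the regret over $T\ge kd$ rounds is $\Theta(\sqrt{kdT})$. No logarithmic factors appear in these two rates, although the loss is unbounded and non-convex. The upper bound comes from a general result: on any $D$-dimensional convex body, losses that are Lipschitz in the Funk metric can be learned with regret $17\sqrt{DT}+2D$. We also give a high-probability bound for smoothed empirical risk minimization.

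## 1 Introduction

Data to be clustered often consist of histograms. A linguist may group words by the contexts in which they occur [21, 14], and a storage system may compress many short files with a few shared codes. The natural cost of representing a histogram $p$ by a center $c$ is $\mathrm{KL}(p\|c)$, the excess code length. Such histograms are usually sparse, so they lie on the boundary of the simplex, where this cost is unbounded. Centers that fit past data perfectly can have infinite loss on the next point.

The learning theory of $k$-means is well developed for squared distances, and it extends to Bregman divergences whose generators are well behaved on the data. These extensions exclude sparse histograms. How much data does KL clustering need when the boundary is allowed?

We answer this question for both i.i.d. and adversarial data. With $k$ centers, $d$ symbols and $n$ observations, the optimal excess loss per observation in both models has order
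$$\rho(k,d,n)=\min\Big\{\log d,\ \log\Big(1+\sqrt{kd/n}\Big)\Big\}.\tag{1}$$
The upper bound holds for all parameters. For large $d$ and $k\ge2$, the lower bound matches it up to constants whenever $\log k\le d^{1-\Omega(1)}$. For $n\ge kd$ the rate is $\sqrt{kd/n}$. KL clustering therefore pays for the dimension in its leading term, unlike Euclidean clustering, but pays nothing extra for its unbounded loss.

The paper makes three contributions.

1. We give an online algorithm with regret $O(\sqrt{DT}+D)$ for a class of unbounded, non-convex losses on any $D$-dimensional convex body. The class contains the minimum of an exp-concave loss over $k$ predictions.
2. We deduce the upper bound (1). We also show that mixing the empirically best centers with the uniform distribution attains the optimal leading term with high probability.
3. We prove the matching lower bound. It rests on a distribution with $2^{\Omega(kd)}$ exactly optimal clusterings whose loss functions are far apart.

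## 2 Related work

For Euclidean $k$-means in the unit ball, Bartlett, Linder and Lugosi [5] proved a lower bound of order $\sqrt{k^{1-4/d}/n}$. Dimension-free upper bounds followed [6], reaching $\sqrt{k/n}$ up to logarithms [15]; see [24] for recent work. Banerjee et al. [4] developed clustering with Bregman divergences. Its finite-sample analyses assume a bounded gradient [16], a smooth and strongly convex generator [23], or support in the interior of the domain [7]. Coreset constructions assume similarity to a Mahalanobis distance [19]. None of these conditions holds for KL on the whole simplex. There, the offline problem has an $O(\log n)$-approximation [10] and is APX-hard [11], but to our knowledge its learning rates were unknown.

Cohen-Addad et al. [12] obtain $\tilde O(\sqrt T)$ regret for online Euclidean $k$-means by running exponential weights on a grid. Krichene et al. [18] treat bounded Lipschitz non-convex losses. Applying the grid method to smoothed KL centers gives $O(\log(dT)\sqrt{kdT\log T})$, and we remove both logarithmic factors. A single center is easier to learn, since exp-concavity then gives regret $O(d\log T)$ [17, 2].

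Several of our tools have precedents. Shrinking toward an interior point is standard, and Balcan et al. [3] use it to learn one center online for divergences that are singular at the boundary. Our nets play the role of the ratio covers of Compton et al. [13]. Trees of exponential-weights learners come from algorithmic chaining [9, 8]. Our perturbation is the Gumbel representation of exponential weights (see [1]), and the resulting random weights are a finite analogue of Poisson–Dirichlet weights [22]. What is new in the algorithm is to *average* with these weights and to stop the chaining at a random level.

## 3 Learning non-convex losses that are unbounded at the boundary

Let $\mathcal W$ be a compact convex set of dimension $D\ge1$, viewed inside its affine hull. In round $t=1,\dots,T$ the learner plays a possibly random $x_t\in\mathcal W$ and then observes a loss $\ell_t:\mathcal W\to(-\infty,\infty]$ that is not identically infinite. Its **regret** on a sequence of losses is
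$$\sum_{t=1}^T\mathbb E\,\ell_t(x_t)-\inf_{x\in\mathcal W}\sum_{t=1}^T\ell_t(x).$$
Logarithms are natural, $\triangle_d$ is the simplex on $d$ symbols, and full proofs are in the appendices.

We call a loss **Funk-Lipschitz** if
$$\ell\big(ax+(1-a)x'\big)\le\ell(x)+\log\frac1a\qquad\text{for all }x,x'\in\mathcal W,\ a\in(0,1].\tag{2}$$
This is Lipschitz continuity for the asymmetric Funk metric of $\mathcal W$. It implies that $\ell$ is finite on the interior. If $e^{-\ell}$ is concave then (2) holds. Unlike concavity of $e^{-\ell}$, however, (2) is preserved under minima, which is why it suits clustering.

### 3.1 Perturbed averaging

Given points $x_1,\dots,x_N$ with losses $y_i$ and a probability vector $w$, the analysis of exponential weights controls the **mix loss**
$$\operatorname{mix}_\eta(w,y)=-\frac1\eta\log\sum_iw_ie^{-\eta y_i}.$$
Playing a point sampled from $w$ exceeds the mix loss by an amount that grows with the range of the $y_i$. Playing the $w$-average fails because the loss is not convex. We instead draw independent standard exponential variables $E_i$ and play the **perturbed average**
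$$x=\frac{\sum_i\xi_ix_i}{\sum_i\xi_i},\qquad \xi_i=(w_i/E_i)^{1/\eta},\qquad\eta\in(0,1).\tag{3}$$
For small $\eta$, one point usually receives almost all the weight, and by (2) the others limit the damage if it is bad. The expected loss of $x$ exceeds the mix loss by at most $\log\frac1{1-\eta}$, whatever the range (Lemma A.1).

### 3.2 A tree of boundary offsets

Using (3) on one fine net would still cost a factor $\sqrt{\log T}$, so we use nets at all scales. Put the origin at the centroid of $\mathcal W$, and let $\|\cdot\|$ be the norm with unit ball $B=\mathcal W\cap(-\mathcal W)$. Call a set $r$-separated if its pairwise distances exceed $r$. We build a forest with levels $0,\dots,H$.

- The roots form a maximal $1$-separated subset of $\mathcal W$.
- The children of a node $u$ at level $h$ form a maximal $2^{-h-1}$-separated subset of $\mathcal W\cap(u+2^{-h}B)$.

A node $u$ at level $h$ proposes the shrunken point $u/s_h$, where $s_h=1+2^{1-h}$. We score it by
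$$g_t(u)=\ell_t(u/s_h)-\log s_h.$$
Along each edge the score increases by an amount in $[0,\log3]$ (Lemma A.2). A coarse node is thus never much worse than its descendants, and it can be much better. Stopping at a coarse node with small probability costs little and compensates for the risk of descending further.

> **Algorithm 1.** Set $\gamma=\sqrt{D/T}$, $\eta=\gamma/(1+\gamma)$ and $\eta_h=2^{h/2}\gamma$. Let $H\ge0$ be the least integer with $2^{1-H}\le\gamma$. Let $w_1$ be uniform on the roots and on each set of siblings. In round $t$:
>
> 1. Run a *descent* from every root $u$. At a node of level $h<H$, move with probability $3^{-\eta_h}$ to a child drawn from $w_t$, and otherwise stop. Always stop at level $H$. Let $x_t(u)$ be the proposal of the final node.
> 2. Play the perturbed average (3) of the points $x_t(u)$, with weights $w_t$ and parameter $\eta$.
> 3. Observe $\ell_t$. Set $m_t=g_t$ on the leaves. Working upward, set $m_t(u)=\operatorname{mix}_{\eta_h}(w_t,m_t)$ for each node $u$ of level $h<H$, where the mix is over the children of $u$.
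> 4. Set $w_{t+1}(v)\propto w_t(v)e^{-\eta_hm_t(v)}$ among the children of each level-$h$ node. Set $w_{t+1}(u)\propto w_t(u)e^{-\eta m_t(u)}$ among the roots.

**Theorem 3.1.** *On every sequence of Funk-Lipschitz losses, Algorithm 1 has regret at most $17\sqrt{DT}+2D$.*

*Proof sketch.* The stopping probabilities make the expected score of a descent at most the nested mix loss $m_t$. Level $h$ contributes $O(D/\eta_h)$ for learning its weights and $O(T\eta_h2^{-h})$ for stopping, and both contributions form geometric series. Perturbed averaging handles the roots, whose scores can be far apart. ∎

The weights depend only on past losses. The guarantee therefore extends to adaptive adversaries if each $\mathbb E\,\ell_t(x_t)$ is read as an expectation conditional on the past. The forest has $(2+T/D)^{O(D)}$ nodes, so the result concerns regret and not running time.

## 4 Online clustering

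A **codebook** is a tuple $C=(c_1,\dots,c_k)\in\triangle_d^k$. Its loss on $p\in\triangle_d$ is
$$\ell_p(C)=\min_{j\le k}\mathrm{KL}(p\|c_j).$$
This loss satisfies (2), because $ac_j+(1-a)c_j'\ge ac_j$ coordinatewise. In online clustering the learner chooses $C_t$ before seeing $p_t$. Let $\mathrm{Reg}(k,d,T)$ be the minimax regret over all sequences $p_1,\dots,p_T\in\triangle_d$.

**Theorem 4.1.** *For all $k,T\ge1$ and $d\ge2$, we have $\mathrm{Reg}(k,d,T)=O(T\rho(k,d,T))$. If $T\ge kd$, then $\mathrm{Reg}(k,d,T)\le19\sqrt{kdT}$.*

The learner uses exactly $k$ centers, and the comparator's centers may have zero entries. Since Theorem 3.1 needs only (2), it also covers related objectives.

**Corollary 4.1.** *The following regret bounds are achievable.*

1. *$O((\sqrt{kdT}+kd)/\beta)$ for the losses $\min_jf_t(c_j)$, where each $e^{-\beta f_t}$ is concave on a $d$-dimensional convex body.*
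2. *$O(\sqrt{kdT}+kd)$ for KL matrix factorization, whose loss is $\min_{z\in\triangle_k}\mathrm{KL}(p_t\|\sum_jz_jc_j)$.*
3. *$O(d\sqrt{kT}+kd^2)$ for clustering $d\times d$ density matrices under quantum relative entropy.*

Squared distance on the unit ball satisfies the first part with $\beta=1/8$. This removes the logarithmic factor in $T$ from the regret bound of [12] for Euclidean $k$-means.

## 5 Clustering from samples

Now let $p_1,\dots,p_n$ be drawn independently from a distribution $P$ on $\triangle_d$, and let $P_n$ be their empirical distribution. Write $P\ell(C)=\mathbb E_{p\sim P}\,\ell_p(C)$ and $\mathrm{OPT}(P)=\min_CP\ell(C)$. The minimum is attained by lower semicontinuity and is at most $\log d$. The minimax excess risk is
$$\mathrm{Risk}(k,d,n)=\inf_{\hat C}\sup_P\ \big\{\mathbb E\,P\ell(\hat C)-\mathrm{OPT}(P)\big\},$$
where estimators may be randomized.

An empirical minimizer can have infinite risk. This happens, for example, when $P$ is supported on $k+1$ vertices and exactly $k$ of them are observed. Smoothing the minimizer repairs it.

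**Theorem 5.1.** *Let $\delta\in(0,1)$ and suppose that $\varepsilon=\sqrt{(kd+\log(1/\delta))/n}\le1$. Let $\hat C$ minimize $P_n\ell$, and define $\tilde C$ by $\tilde c_j=(\hat c_j+\varepsilon\mathbf 1/d)/(1+\varepsilon)$. With probability at least $1-\delta$,*
$$P\ell(\tilde C)-\mathrm{OPT}(P)=O(\varepsilon+\varepsilon^2\log d).$$

In contrast to [16, 23, 7], the constant is absolute and nothing is assumed about $P$. The next result shows that the term $\sqrt{kd/n}$ cannot be improved.

**Theorem 5.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k\ge2$ and $d\ge C_0\log(2k)$, and define $\kappa\in(0,1)$ by $\log(2k)=d^{1-\kappa}$. Then for every $n\ge1$,*
$$\mathrm{Risk}(k,d,n)\ge c_0\kappa^2\rho(k,d,n).$$

The construction splits the data into about $k/2$ groups that share one vocabulary. Each group receives two centers and must decide, for each of $\Omega(d)$ pairs of words, which word goes to which center. These decisions are exact ties, so a small perturbation of $P$ affects the risk to first order. The main work is to show that no other use of the $k$ centers does better.

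**Corollary 5.1.** *Under the conditions of Theorem 5.2,*
$$c_0\kappa^2\rho(k,d,n)\le\mathrm{Risk}(k,d,n)\le\frac{\mathrm{Reg}(k,d,n)}n\le O(\rho(k,d,n)).$$

If $k\le\exp(d^{0.99})$ and $d$ is large, then $\kappa$ is bounded below and both minimax values are determined up to absolute constants. Throughout the range of Theorem 5.2 they are determined within a factor $O(\log^2d)$. Some restriction on $k$ is necessary: for fixed $d$ and $k\to\infty$, a fixed grid of centers has vanishing loss without any data.

## 6 Conclusion

We have found the minimax regret and excess risk of KL clustering on the whole simplex, for every sample size and for up to nearly exponentially many centers. In this range adversarial data are no harder than i.i.d. data, up to constants.

Our bounds leave open the exact rate when $\log k\ge d^{1-o(1)}$. They also do not cover divergences more singular than KL, such as Tsallis divergences of order below one, which violate (2). Finally, since the offline problem is APX-hard, it is natural to ask which approximate versions of these guarantees can be attained in polynomial time.

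## A Proof of Theorem 3.1

*Proof.* Consider exponential weights with rate $\eta$, started from the uniform distribution on $N$ experts. The mix losses telescope, so for every expert $i$,
$$\sum_t\operatorname{mix}_\eta(w_t,y_t)=-\frac1\eta\log\Big(\frac1N\sum_je^{-\eta\sum_ty_t(j)}\Big)\le\sum_ty_t(i)+\frac{\log N}\eta.\tag{4}$$

A descent stops at level $h<H$ with probability at most $1-3^{-\eta_h}\le\eta_h\log3$. Also $\log s_h\le2^{1-h}$. By Lemma A.3, every root $u$ therefore satisfies
$$\mathbb E\,\ell_t(x_t(u))\le m_t(u)+\Lambda,\qquad\text{where }\Lambda=\sum_{h<H}2^{1-h}\eta_h\log3+2^{1-H}.$$
The mix loss is concave and nondecreasing in its loss vector, and it commutes with adding a constant. Applying Lemma A.1 conditionally on the descents, and then Jensen's inequality, gives
$$\mathbb E\,\ell_t(x_t)\le\operatorname{mix}_\eta(w_t,m_t)+\Lambda+\log\frac1{1-\eta},$$
where the mix is over the roots.

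Fix $x\in\mathcal W$ and take its path $u_0,\dots,u_H$ from Lemma A.2. Apply (4) at the roots and then at $u_0,\dots,u_{H-1}$. Since $m_t(u_H)=g_t(u_H)\le\ell_t(x)$,
$$\sum_t\big(\mathbb E\,\ell_t(x_t)-\ell_t(x)\big)\le\frac{D\log6}\eta+\sum_{h<H}\frac{D\log5}{\eta_h}+T\Lambda+T\log\frac1{1-\eta}.$$
We have $1/\eta=1+1/\gamma$, $\log\frac1{1-\eta}\le\gamma$ and $\sum_{h\ge0}2^{-h/2}=2+\sqrt2$. The right side is thus at most
$$D\log6+\big(\log6+(2+\sqrt2)(\log5+2\log3)+2\big)\sqrt{DT}\le2D+17\sqrt{DT}.\qquad∎$$

**Lemma A.1.** *Suppose that $\ell$ satisfies (2), all $w_i$ are positive, and all $y_i=\ell(x_i)$ are finite. Then the perturbed average (3) satisfies*
$$\mathbb E\,\ell(x)\le\operatorname{mix}_\eta(w,y)+\log\frac1{1-\eta}.$$

*Proof.* Applying (2) to each $x_i$ gives
$$\ell(x)\le\log\sum_i\xi_i-\log\max_i\xi_ie^{-y_i}.$$
The variable $\tau=\min_iE_i/w_i$ is standard exponential, and $\max_i\xi_i=\tau^{-1/\eta}$. Likewise, $\min_iE_i/(w_ie^{-\eta y_i})$ is exponential with rate $Z=\sum_iw_ie^{-\eta y_i}$. Hence $\max_i\xi_ie^{-y_i}$ has the same law as $Z^{1/\eta}\max_i\xi_i$, and
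$$\mathbb E\,\ell(x)\le\operatorname{mix}_\eta(w,y)+\mathbb E\log\frac{\sum_i\xi_i}{\max_i\xi_i}.$$

Condition on $\tau$ and on the index attaining it. For every other index $i$, the overshoot $E_i/w_i-\tau$ is exponential with rate $w_i$, so its density is at most $w_i$. The conditional mean of $\xi_i/\max_j\xi_j$ is therefore at most
$$w_i\int_0^\infty(1+z/\tau)^{-1/\eta}\,dz=\frac{w_i\tau\eta}{1-\eta}.$$
It follows that $\mathbb E[\sum_i\xi_i/\max_i\xi_i]\le1+\frac\eta{1-\eta}=\frac1{1-\eta}$. Jensen's inequality completes the proof. ∎

**Lemma A.2.** *For any depth $H$, the forest has at most $6^D$ roots, and each node has at most $5^D$ children. Every $x\in\mathcal W$ has a root-to-leaf path $u_0,\dots,u_H$ with $\|x-u_h\|\le2^{-h}$. For every loss satisfying (2), we have $g(u_h)\le\ell(x)$ along this path, and $0\le g(v)-g(u)\le\log3$ whenever $v$ is a child of $u$.*

*Proof.* A convex body with centroid $0$ satisfies $\operatorname{vol}(\mathcal W\cap-\mathcal W)\ge2^{-D}\operatorname{vol}(\mathcal W)$ [20]. The translates of $B/2$ centered at the roots are disjoint and lie in $\frac32\mathcal W$, which gives the bound $6^D$. The translates of $2^{-h-2}B$ centered at the children of a level-$h$ node $u$ are disjoint and lie in $u+5\cdot2^{-h-2}B$, which gives $5^D$. The path exists because the separated sets are maximal.

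For $u\in\mathcal W$ and $s\ge1$ put $g(u,s)=\ell(u/s)-\log s$. For two such pairs $(u,s)$ and $(u',s')$ and any $a,b>0$,
$$u'=au+z,\quad s'=as+b,\quad z\in b\mathcal W\quad\Longrightarrow\quad g(u',s')\le g(u,s)+\log\frac1a.\tag{5}$$
This is (2) applied to $\frac{u'}{s'}=\frac{as}{s'}\cdot\frac us+\frac b{s'}\cdot\frac zb$.

Since $\|u_h-x\|\le s_h-1$, (5) with $a=1$ gives $g(u_h)\le g(x,1)=\ell(x)$. If $v$ is a child of a level-$h$ node $u$, then $\|u-v\|\le2^{-h}=s_h-s_{h+1}$, so $g(u)\le g(v)$ in the same way. Finally, write $v=\frac13u+z$ with $z=\frac23v+\frac13(v-u)$. Then $z\in b\mathcal W$ for $b=\frac23+\frac132^{-h}=s_{h+1}-\frac13s_h$. So (5) gives $g(v)\le g(u)+\log3$. ∎

**Lemma A.3.** *In any round, the final node $U$ of a descent started at a node $u$ satisfies $\mathbb E\,g(U)\le m(u)$.*

*Proof.* Scores do not decrease along edges, so $m\ge g$ at every node by induction. For $y\ge0$ let
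$$\psi_h(y)=\int_0^ye^{-\eta_hz}\,dz=\frac{1-e^{-\eta_hy}}{\eta_h}.$$
Then $\psi_{h+1}(y)\le\psi_h(y)\le y$. We prove the stronger statement that, for $u$ at level $h$,
$$\mathbb E\,g(U)-g(u)\le\psi_h\big(m(u)-g(u)\big).$$

At a leaf both sides vanish. Otherwise, for each child $v$ put $\Delta_v=g(v)-g(u)\in[0,\log3]$ and $y_v=m(v)-g(v)\ge0$. Splitting the integral at $\Delta_v$ gives
$$\psi_h(\Delta_v+y_v)\ge e^{-\eta_h\Delta_v}\big(\Delta_v+\psi_h(y_v)\big)\ge3^{-\eta_h}\big(\Delta_v+\psi_{h+1}(y_v)\big).$$
By the induction hypothesis and the definition of $m(u)$,
$$\mathbb E\,g(U)-g(u)\le3^{-\eta_h}\sum_vw(v)\big(\Delta_v+\psi_{h+1}(y_v)\big)\le\sum_vw(v)\,\psi_h\big(m(v)-g(u)\big)=\psi_h\big(m(u)-g(u)\big).\qquad∎$$

## B Proofs of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* Uniform centers always have regret at most $T\log d$. It remains to prove the bound $O(T\log(1+\sqrt{kd/T}))$.

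If $T<k$, this follows from $\log d\le2\log(1+\sqrt{kd/T})$. If $T\ge kd$, Theorem 3.1 with $D=k(d-1)$ gives regret at most $19\sqrt{kdT}$, which suffices.

If $k\le T<kd$, set $j=\lfloor T/k\rfloor\ge T/(2k)$. Consider the centers $(z+\mathbf 1)/(\|z\|_1+d)$, where $z$ is a nonnegative integer vector with $\|z\|_1\le j$. For any $c\in\triangle_d$, the choice $z=\lfloor jc\rfloor$ gives a center that is coordinatewise at least $\frac j{j+d}c$. Restricting to these centers therefore costs at most $\log(1+d/j)$ per round. The number $N$ of resulting codebooks satisfies
$$\log N\le k\log\binom{d+j}j\le T\big(1+\log(1+d/j)\big).$$
Run exponential weights on them with $\eta=1/2$ and play the perturbed average. By (4) and Lemma A.1, the regret is at most
$$T\log(1+d/j)+2\log N+T\log2=O\big(T\log(1+\sqrt{kd/T})\big).\qquad∎$$

*Proof of Corollary 4.1.* We check (2) and apply Theorem 3.1. In the first case, concavity and nonnegativity give $e^{-\beta f(ac+(1-a)c')}\ge ae^{-\beta f(c)}$, so $\beta\min_jf(c_j)$ satisfies (2). In the second, $\sum_jz_j(ac_j+(1-a)c_j')\ge a\sum_jz_jc_j$ for every $z$. In the third, $ac+(1-a)c'\succeq ac$, the logarithm is operator monotone, and $D=k(d^2-1)$. ∎

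## C Proof of Theorem 5.1

*Proof.* Build the forest on $\mathcal W=\triangle_d^k$, whose centroid is the uniform codebook. Let $H$ be the least integer with $3\cdot2^{-H}\le\varepsilon$. In centered coordinates, $\tilde C=\hat C/(1+\varepsilon)$. We regard losses and scores as functions of the data point.

Let $C^*$ minimize $P\ell$, and put $C^\circ=C^*/(1+\varepsilon)$ and $g^\circ=\ell(C^\circ)-\log(1+\varepsilon)$. Let $u_0,\dots,u_H$ be the path of $\hat C$. We have $\|\hat C-u_H\|\le1+\varepsilon-s_H$. By (5), Lemma A.2 and the optimality of $\hat C$,
$$\ell(\tilde C)\le g(u_H)+\varepsilon,\qquad g^\circ\le\ell(C^*),\qquad P_ng(u_H)\le P_n\ell(\hat C)\le P_ng^\circ+\varepsilon.$$
Write $Z=g(u_0)-g^\circ$ and $\Delta_h=g(u_h)-g(u_{h-1})$. The three inequalities give
$$P\ell(\tilde C)-\mathrm{OPT}(P)\le2\varepsilon+(P-P_n)Z+\sum_{h=1}^H(P-P_n)\Delta_h.\tag{6}$$

**Concentration.** Shrinking toward the uniform codebook gives $g(u_0)\in[-\log3,\log(d/2)]$ and $g^\circ\in[-\log2,\log(d/\varepsilon)]$. Hence $|Z|\le L:=\log(3d/\varepsilon)$, and we can decompose $Z$ into slices:
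$$Z=\sum_{0\le i<L}(Z_i^+-Z_i^-),\qquad Z_i^\pm=\min\{1,(\pm Z-i)_+\}.$$

For a fixed function $Y$ with values in $[0,2]$, Bernstein's inequality gives $|\sqrt{PY}-\sqrt{P_nY}|=O(\sqrt{y/n})$ with probability at least $1-2e^{-y}$. On this event,
$$|(P-P_n)Y|=O\Big(\sqrt{\min\{PY,P_nY\}\,y/n}+y/n\Big).\tag{7}$$
Apply (7) to the slices of every root, with $y=D\log6+\log(1/\delta)+i+4$. Apply it also to the increments of all nodes at each level $h\ge1$, with $y=(h+1)D\log6+\log(1/\delta)+h+4$. There are at most $6^{(h+1)D}$ nodes at level $h$, so the total failure probability is below $\delta$. We have $y/n=O(\varepsilon^2+i/n)$ for slices and $y/n=O(h\varepsilon^2)$ for increments.

**Increments.** By Lemma A.2 and the optimality of $\hat C$,
$$P_n\Delta_h\le P_n\ell(\hat C)-P_ng(u_{h-1})\le\log s_{h-1}\le2^{2-h}.$$
By (7), the sum in (6) is $O(\varepsilon+H^2\varepsilon^2)=O(\varepsilon)$.

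**Slices.** Since $Z\le\ell(\hat C)-\ell(C^\circ)+\log2$, Lemma C.1 applied to $P_n$ gives $P_nZ_i^+=O(e^{-i})$. Since $-Z\le\ell(C^*)-\ell(u_0/3)+\log3$, the same lemma applied to $P$ gives $PZ_i^-=O(e^{-i})$. By (7) and $1/n\le\varepsilon^2/d$,
$$(P-P_n)Z=O(\varepsilon+L\varepsilon^2+L^2/n)=O(\varepsilon+\varepsilon^2\log d).\qquad∎$$

**Lemma C.1.** *Let $C$ minimize $Q\ell$ for a distribution $Q$, and let $C'$ be any codebook. For every $z>0$,*
$$Q\big(\ell(C)-\ell(C')-z\big)_+\le-\log(1-e^{-z}).$$
*Consequently, $Q\big[(\ell(C)-\ell(C'))_+^2\big]\le\pi^2/3$.*

*Proof.* Put $a=-\log(1-e^{-z})$. By (2), the loss of $(1-e^{-z})C+e^{-z}C'$ is at most
$$\min\{\ell(C)+a,\ \ell(C')+z\}\le\ell(C)+a-\big(\ell(C)-\ell(C')-z\big)_+.$$
Its expectation is at least $Q\ell(C)$, which is finite. This proves the first claim. For the second, integrate over $z$, using $\int_0^\infty(y-z)_+\,dz=y_+^2/2$ and $-\int_0^\infty\log(1-e^{-z})\,dz=\pi^2/6$. ∎

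## D Proofs of Theorem 5.2 and Corollary 5.1

*Proof of Theorem 5.2.* Take $C_0=10^4$, $\alpha=\kappa/25$ and $d_1=\lfloor d/2\rfloor$. Lemma D.1 provides *labels* $\zeta_1,\dots,\zeta_k\in\triangle_{d-d_1}$. For a group $g\in[k]$ and $x\in\triangle_{d_1}$, define
$$[g,x]=\big(\alpha x,\ (1-\alpha)\zeta_g\big)\in\triangle_d.$$

We will place a prior on $P$. Let $\bar P$ be its posterior mean given the sample. Since $P\ell(C)$ is linear in $P$, every estimator satisfies $\mathbb E\,P\ell(\hat C)=\mathbb E\,\bar P\ell(\hat C)$. Therefore
$$\mathrm{Risk}(k,d,n)\ge\mathbb E\big[\mathrm{OPT}(\bar P)-\mathrm{OPT}(P)\big].\tag{8}$$

**Step 1: a distribution with many optimal codebooks.** Let $m$ be the largest even integer with $m+4\le d_1$, so that $m\ge d/3$. We use $m$ *word* coordinates, two *anchor* coordinates $\oplus,\ominus$, and two *sign* coordinates. For a word or anchor $y$ and $z=\pm1$, let $x(y,z)$ have mass $\frac12$ on $y$ and masses $\frac14+\frac z8$ and $\frac14-\frac z8$ on the sign coordinates.

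Let $\mu_0$ give mass $\frac14$ to each of $x(\oplus,1)$ and $x(\ominus,-1)$, and mass $\frac1{4m}$ to each $x(y,z)$ with $y$ a word. Let $r$ be the mean of $\mu_0$. Pair up the words. A *half* consists of one anchor point together with both points of one word from each pair. Each half has mass $\frac12$, and its complement is also a half.

Give each of the first $\lfloor k/2\rfloor$ groups the measure $\mu_0$, and call these groups *full*. If $k$ is odd, give one more group the restriction of $\mu_0$ to a fixed half. Let $P_0$ be the resulting measure on the points $[g,x]$, divided by its total mass $k/2$.

A *block* $b$ consists of the four points of one word pair in one full group. There are $N=\lfloor k/2\rfloor m/2$ blocks. Each has probability $\omega=2/(km)$, so $N\omega\in[\frac13,\frac12]$.

For $s\in\{\pm1\}^N$, split every full group into two halves, sending the first word of block $b$ to the anchor of sign $s_b$. Let $C_s$ consist of the means of the $k$ labeled halves. By Lemma D.2, assigning each point to the mean of its half attains the lower bound of Lemma D.1. Hence every $C_s$ is optimal for $P_0$, and each point is assigned to a nearest center.

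Let $\chi_b$ equal $z$ on the first word of block $b$, $-z$ on its second word, and $0$ outside the block. The normalized sign coordinates of a center are $(\frac12\pm\frac18,\frac12\mp\frac18)$. Direct evaluation therefore shows that, on block $b$,
$$\ell(C_s)=\text{const}-\tau s_b\chi_b,\qquad\tau=\frac\alpha8\log\frac53.\tag{9}$$

**Step 2: large samples.** For $\theta\in[-\frac12,\frac12]^N$ put $f_\theta=\sum_b\theta_b\chi_b$, and let $P_\theta$ have density $1+f_\theta$ with respect to $P_0$. Set $c=\tau/48$ and $\delta=\min\{\frac12,c/\sqrt{n\omega}\}$. The prior is $P=P_{\delta s}$ with $s$ uniform. By (9),
$$\mathrm{OPT}(P_{\delta s})\le\mathrm{OPT}(P_0)-\tau\delta N\omega\le\mathrm{OPT}(P_0)-\tau\delta/3.\tag{10}$$

The posterior mean is $\bar P=P_{\bar\theta}$, where
$$\bar\theta_b=\delta\tanh(Y_b\operatorname{artanh}\delta),\qquad Y_b=\sum_{i=1}^n\chi_b(p_i).$$
We have $\operatorname{artanh}\delta\le2\delta$ and $\mathbb EY_b^2\le n\omega+(n\omega\delta)^2$. Thus $\mathbb E\bar\theta_b^2\le4\delta^2(c^2+c^4)\le8c^2\delta^2$. Writing $\|\cdot\|_2$ for the $L^2(P_0)$ norm, we obtain $\mathbb E\|f_{\bar\theta}\|_2\le2c\delta$.

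Let $C'$ be optimal for $\bar P$, and let $C$ be any fixed $C_s$. Apply Lemma C.1 under $P_0$ to the positive part of $\ell(C)-\ell(C')$, and under $\bar P\ge P_0/2$ to its negative part. This gives
$$\|\ell(C')-\ell(C)\|_2^2\le\pi^2/3+2\pi^2/3=\pi^2.$$
By (9), also $|P_0[f_{\bar\theta}\,\ell(C)]|\le\tau\|f_{\bar\theta}\|_2$. Since $\pi+\tau\le4$, the Cauchy–Schwarz inequality yields
$$\mathrm{OPT}(\bar P)=P_0\ell(C')+P_0[f_{\bar\theta}\,\ell(C')]\ge\mathrm{OPT}(P_0)-4\|f_{\bar\theta}\|_2.$$
Combining this with (8) and (10),
$$\mathrm{Risk}(k,d,n)\ge\frac{\tau\delta}3-8c\delta=\frac{\tau\delta}6=\Omega\Big(\kappa^2\min\big\{1,\sqrt{kd/n}\big\}\Big).\tag{11}$$

**Step 3: small samples.** Let $X=\min\{kd/n,d\}$. If $X<324$, then $kd/n<324$ and (11) proves the theorem. Otherwise put $j=\lceil2n/k\rceil$ and $M=\lfloor d_1/j\rfloor$. Then $M\ge X/18\ge\sqrt X$.

Index $jM$ coordinates by $[j]\times[M]$, and let $e_{i,y}$ be the corresponding vertices of $\triangle_{d_1}$. Draw $y_{g,i}\in[M]$ independently and uniformly for all $(g,i)\in[k]\times[j]$. Let $P$ be uniform on the $kj$ points $[g,e_{i,y_{g,i}}]$. Using one center per group shows that $\mathrm{OPT}(P)\le\alpha\log j$.

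At least half of the pairs $(g,i)$ are absent from the sample, and for these $y_{g,i}$ remains uniform. Let $\mu_g$ be the law of the vertex in group $g$ under $\bar P$, and let $r_g$ be its mean. The average entropy of the $\mu_g$ is at least $\log j+\frac12\log M$.

A nonempty set $S$ of support points with $\mu_g(S)=q$ has $\mathrm{KL}(\bar x_S\|r_g)=\log(1/q)$. This is at most $\log d$, and for $a\in(0,1]$ it is also at most $a/q-1+\log(1/a)$. So (12) below holds with $\Gamma=-1$ and $\lambda=1$. The total mass is $k$, and $\int\mathrm{KL}(x\|r_g)\,d\mu_g$ is the entropy of $\mu_g$. Lemma D.1 therefore gives $\mathrm{OPT}(\bar P)\ge\alpha(\log j+\frac12\log M)$. By (8),
$$\mathrm{Risk}(k,d,n)\ge\frac\alpha2\log M\ge\frac\alpha4\log X\ge\frac\alpha4\,\rho(k,d,n).\qquad∎$$

*Proof of Corollary 5.1.* Run an online learner on the sample and output $C_t$ for a uniformly random $t\le n$. Since $C_t$ is independent of $p_t$, the expected excess risk is at most the learner's worst-case regret divided by $n$. The outer inequalities are Theorems 5.2 and 4.1. ∎

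**Lemma D.1.** *There are labels $\zeta_1,\dots,\zeta_k\in\triangle_{d-d_1}$ with the following property. Let $\mu_1,\dots,\mu_k$ be finitely supported, possibly zero, measures on $\triangle_{d_1}$. Let $\mu$ give mass $\mu_g(\{x\})$ to $[g,x]$, and write $|\mu|$ for its total mass. Suppose that $r_g\in\triangle_{d_1}$, $\Gamma\in\mathbb R$ and $\lambda\ge0$ satisfy*
$$\mathrm{KL}(\bar x_S\|r_g)\le\Gamma+\frac{\lambda a}{\mu_g(S)}+3\min\Big\{\log\frac1a,\ \log d\Big\}\tag{12}$$
*for every $g$, every $a\in(0,1]$, and every nonempty $S\subseteq\operatorname{supp}\mu_g$ with mean $\bar x_S$. Then every codebook $C$ satisfies*
$$\int\ell_p(C)\,d\mu(p)\ge\alpha\Big(\sum_g\int\mathrm{KL}(x\|r_g)\,d\mu_g-\Gamma|\mu|-\lambda k\Big).$$

*Proof.* We first construct the labels. Since $d^\kappa\ge10^4$, the number $\nu=d^{-\kappa/4}$ is at most $1/10$. Put $A=\lceil6/\nu\rceil$ and $J=\lfloor d/(2A)\rfloor\ge d\nu/15$. Then $\nu J\ge d^{\kappa/2}\log(2k)/15\ge6\log(2k)$.

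Two uniform strings in $[A]^J$ agree in $J/A\le\nu J/6$ positions on average. By Chernoff's bound, they agree in at least $\nu J$ positions with probability at most $2^{-\nu J}<k^{-2}$. So there are $k$ strings with all pairwise agreements below $\nu J$. Let $\zeta_g$ be uniform on the $J$ position–letter pairs of the $g$th string. This uses $AJ\le d-d_1$ coordinates.

For any probability vector $(a_g)$, Jensen's inequality over the positions gives
$$\mathrm{KL}\Big(\zeta_g\,\Big\|\sum_{g'}a_{g'}\zeta_{g'}\Big)\ge-\log\big(\nu+(1-\nu)a_g\big)\ge\frac\kappa8\min\Big\{\log\frac1{a_g},\ \log d\Big\}.\tag{13}$$
For the second inequality, note that $z\mapsto-\log(\nu+(1-\nu)e^{-z})$ is concave, increasing and zero at $0$. At $z=\log(1/\nu)=\frac\kappa4\log d$ it is at least $z/2$.

Now partition the support of $\mu$ into at most $k$ cells according to the nearest center. We use the standard identity [4], valid for any set $S$ of mass $q$ under a finite measure:
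$$\int_S\mathrm{KL}(x\|c)=\int_S\mathrm{KL}(x\|\bar x_S)+q\,\mathrm{KL}(\bar x_S\|c).\tag{14}$$
By (14), replacing each center by the mean of its cell does not increase the cost.

Fix a cell. Let $S_g$ be its part in group $g$, and put $q_g=\mu_g(S_g)$ and $a_g=q_g/\sum_{g'}q_{g'}$. The mean of the cell has the form $(\alpha\bar x,(1-\alpha)\bar\zeta)$ with $\bar\zeta=\sum_ga_g\zeta_g$. Its cost is therefore
$$\sum_{g:\,q_g>0}\Big(\alpha\int_{S_g}\mathrm{KL}(x\|\bar x)\,d\mu_g+(1-\alpha)q_g\mathrm{KL}(\zeta_g\|\bar\zeta)\Big).$$
By (14), each integral is at least $\int_{S_g}\mathrm{KL}(x\|r_g)\,d\mu_g-q_g\mathrm{KL}(\bar x_{S_g}\|r_g)$. Apply (12) with $a=a_g$. Its last term is covered by (13), because $(1-\alpha)\kappa/8\ge3\alpha$. Since $\sum_ga_g=1$, the cell costs at least
$$\alpha\Big(\sum_g\int_{S_g}\mathrm{KL}(x\|r_g)\,d\mu_g-\Gamma\sum_gq_g-\lambda\Big).$$
Summing over the cells completes the proof. ∎

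**Lemma D.2.** *There are $\Gamma\in\mathbb R$ and $\lambda>0$ such that $\mu_0$, and hence each of its restrictions, satisfies (12) with reference point $r$. Moreover, every half $S$ satisfies $\mathrm{KL}(\bar x_S\|r)=\Gamma+\lambda/\mu_0(S)$.*

*Proof.* Let $\varphi(\beta)=\frac{1+\beta}2\log(1+\beta)+\frac{1-\beta}2\log(1-\beta)$. This function is even, and on $[0,\frac12]$ it is increasing with slope below $1$.

Take a nonempty set $S$ of mass $q$, and define:

- $\sigma$, the fraction of its mass on word points $x(y,z)$ with $x(y,-z)\notin S$;
- $\iota$, equal to $1$ if $S$ contains exactly one anchor point and $0$ otherwise;
- $\beta$, half the mean of $z$ over $S$.

Then $|\beta|\le\min\{\frac12,\frac\iota{8q}+\frac\sigma2\}$, and $\iota=1$ implies $q\ge\frac14$. Computing separately on the sign coordinates and on the remaining ones,
$$2\,\mathrm{KL}(\bar x_S\|r)=\log\frac1q-\sigma\log2+\varphi(\beta)\le\log\frac1q+\varphi\Big(\frac\iota{8q}\Big).\tag{15}$$
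Equality holds for halves.

Consider $F(q)=q\log\frac1q+q\varphi(\frac1{8q})$ on $[\frac14,1]$. With $v=\frac1{8q}\le\frac12$ we have $F''(q)=\frac1q\big(\frac{v^2}{1-v^2}-1\big)<0$, so $F$ is concave. Define $\Gamma$ and $\lambda$ so that its tangent at $q=\frac12$ is $2\lambda+2\Gamma q$. Explicitly,
$$2\Gamma=\log2-1+\tfrac12\log\tfrac{15}{16}\approx-0.339,\qquad2\lambda=\tfrac12+\tfrac1{16}\log\tfrac53\approx0.532.$$
Tangency gives the claim about halves.

For $a\in(0,1]$ put $G=2\,\mathrm{KL}(\bar x_S\|r)-2\Gamma-2\lambda a/q$. We bound $G$ using (15).

- If $\iota=1$, concavity gives $G\le2\lambda(1-a)/q\le8\lambda(1-a)\le3\log(1/a)$.
- If $\iota=0$, then $2\lambda a/q\ge1+\log(2\lambda a/q)$ gives $G\le\log(1/a)-\big(1+2\Gamma+\log(2\lambda)\big)$. The bracket exceeds $0.02$, so $G\le\log(1/a)$.
- In both cases $q\ge\frac1{4m}$, so $G\le\log(4m)+\varphi(\frac12)-2\Gamma\le3\log d$.

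Thus $G\le3\min\{\log(1/a),\log d\}$, which implies (12). ∎
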